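# A SHORT PROOF OF THE SUP-NORM ORACLE INEQUALITY FOR INVARIANT DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Strauch [*Ann. Statist.* **46** (2018) 3451–3480] gave a sup-norm oracle inequality, and from it adaptive rates over anisotropic Hölder classes, for kernel estimators of the invariant density of a reversible diffusion in dimension $d\ge3$. We prove both results for the same selection rule by integrating one exponential moment bound over space. No heat kernel estimate, chaining or empirical process theory is needed. The proof uses only a consequence of the Nash inequality assumed in the original. This matters, because we also show that no positive probability density on $\mathbb R^d$ satisfies that Nash inequality, while the weaker condition covers the intended examples.

*MSC2010 subject classifications.* 62M05, 62G07, 62G20.

*Key words and phrases.* Ergodic diffusion, bandwidth selection, Feynman–Kac formula.

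## 1. Introduction

A continuously observed diffusion reveals its invariant density faster than an i.i.d. sample does. The reason is that a visit to a small cube of volume $v$ lasts only for a time of order $v^{2/d}$. Dalalyan and Reiß [6] expressed this gain through variance bounds and obtained fast pointwise rates. Strauch [13] carried it over to adaptive estimation in sup-norm. We build the gain directly into an exponential moment, which makes the rest of the analysis elementary.

Let $d\ge 3$, and suppose that we observe $(X_t)_{0\le t\le T}$, a stationary solution of

$$dX_t=b(X_t)\,dt+dW_t,\qquad b=-\nabla V,\quad V\in C^2(\mathbb R^d).\tag{1.1}$$

The risk of an estimator $\hat\rho$ of the invariant density $\rho$ is

$$\mathcal R_T^{(q)}(\hat\rho,\rho):=\big(\mathbf E\|\hat\rho-\rho\|_\infty^q\big)^{1/q},\qquad q\ge1,$$

with the supremum norm taken over all of $\mathbb R^d$.

*Adaptive estimation under sup-norm loss.* The proof in [13] passes from a Nash inequality to a heat kernel bound and then to a variance bound. It inserts the latter into Lezaud's Bernstein inequality [12] and adapts the series of results on upper functions that underlies Lepski [11]. We know of no other proof. Dexheimer, Strauch and Trottner [7] treat more general processes by mixing and entropy integrals, for isotropic smoothness on bounded domains and with an iterated logarithmic loss in the adaptive rate. Amorino and Gloter [1] treat pointwise and local $L^2$ risks.

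*The diffusion framework.* The functional inequalities named in the next definition are stated in Section 2.1.

DEFINITION 1.1. The class $\Sigma=\Sigma(\mathcal C,\mathcal C_0,\mathcal C_1,\mathcal C_2)$ of [13] consists of the drifts $b=-\nabla V$ for which:

- (M1) equation (1.1) has a unique weak solution;
- (M2) the solution is ergodic, and its invariant law $\mu$ has density $\rho\propto e^{-2V}$ with $\|\rho\|_\infty\le\mathcal C$;
- (M3) the Poincaré inequality (PI) holds with constant $\mathcal C_0$;
- (M4) the Nash inequality (NI) holds with constants $\mathcal C_1,\mathcal C_2$.

We write $\Sigma'=\Sigma'(\mathcal C,\mathcal C_0,\mathcal S)$ for the class in which (M4) is replaced by the small-set inequality (SI) with constant $\mathcal S$.

*The collection of estimators.* Fix a symmetric Lipschitz function $K$ with support in $[-1/2,1/2]$ and $\int K=1$. Put $k_1:=\int|K|$ and $k:=\|K\|_\infty^d$, so that $1\le k_1^d\le k$. For $h\in(0,1]^d$, let

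$$V_h:=\prod_{j=1}^dh_j,\qquad \mathbb K_h(x):=\frac1{V_h}\prod_{j=1}^dK(x_j/h_j),\qquad \delta_h:=V_h^{1/d-1/2}\sqrt{\frac{\log T}{T}}.$$

The kernel estimators are $\hat\rho_h:=\mathbb K_h*\mu_T$, where $\mu_T(A):=T^{-1}\int_0^T\mathbf 1_A(X_t)\,dt$ is the occupation measure. Their bias is $\mathcal B(h):=\|\mathbb K_h*\rho-\rho\|_\infty$. Given a tuning constant $\Lambda\ge1$, the candidate bandwidths and their dyadic grid are

$$\mathcal H_T:=\{h\in(0,1]^d:\delta_h\le(2\Lambda)^{-2}\},\qquad \overline{\mathcal H}_T:=\mathcal H_T\cap\{1,\tfrac12,\tfrac14,\dots\}^d.$$

Throughout, $T\ge2$ is such that the grid is nonempty.

*Statement of main results.* For the bandwidth $\hat h$ selected in [13], we prove that, uniformly over $\Sigma'$ and hence over $\Sigma$,

$$\mathcal R_T^{(q)}(\hat\rho_{\hat h},\rho)\le C_1\min_{h\in\overline{\mathcal H}_T}\{\mathcal B(h)+\delta_h\}+\frac{C_2}{T}.\tag{1.2}$$

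This is Theorem 3.3 of [13], where the remainder is $C_2/\sqrt T$. The adaptive rate of Theorem 3.4 of [13] follows.

The ingredients have the following origins. Bounding a Feynman–Kac semigroup by the Dirichlet form is the method of Wu [14]. Our exponential bound is a variant of Theorem 3.5 of Gao, Guillin and Wu [8] and uses their decomposition (2.7); see Zhu [15] for recent extensions. The comparison of estimators is due to Goldenshluger and Lepski [9, 11], who also integrate pointwise bounds over space in their work on $L^p$ risks [10]. Our contribution is to observe that this exponential bound matches $\mathcal H_T$ exactly, and that its integral over $\mathbb R^d$ already controls the supremum. All of these steps are proved below.

*Outline of the paper.* Section 2 discusses the assumptions. Section 3 describes the selection rule and states the results. Appendix A proves the statements about the assumptions. Appendices B and C contain the entire proof of the main results on $\Sigma'$.

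## 2. Preliminaries

Write $\mu(f):=\int f\,d\mu$, and let $|A|$ be the Lebesgue measure of $A$. We use two standard facts about (1.1); see [4], Chapters 1 and 3.

First, the generator $L$ on $L^2(\mu)$ satisfies $-\mu(uLu)=\mathcal E(u)$ for $u\in\mathbb D(L)$, where

$$\mathcal E(u):=\tfrac12\mu(|\nabla u|^2).$$

The domain of $\mathcal E$ is the Sobolev space $H^1(\mu)\supset\mathbb D(L)$, in which $C_c^\infty(\mathbb R^d)$ is dense.

Second, for bounded Borel $F$, the operators $g\mapsto\mathbf E_x[g(X_t)\exp\int_0^tF(X_s)\,ds]$ form a strongly continuous semigroup on $L^2(\mu)$ with generator $L+F$ and domain $\mathbb D(L)$. This is the Feynman–Kac formula.

### 2.1. Functional inequalities

DEFINITION 2.1. The Poincaré, Nash and small-set inequalities require, respectively, that for all $u\in H^1(\mu)$,

$$\mu(u^2)-\mu(u)^2\le\mathcal C_0\,\mathcal E(u),\tag{PI}$$

$$\mu(u^2)^{1+2/d}\le\big(\mathcal C_1\mu(u^2)+\mathcal C_2\mathcal E(u)\big)\,\mu(|u|)^{4/d},\tag{NI}$$

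$$\mu(u^2\mathbf 1_A)\le\mathcal S|A|^{2/d}\big(\mu(u^2)+\mathcal E(u)\big)\quad\text{for all boxes }A.\tag{SI}$$

Here a box is a product of $d$ compact intervals of positive length.

LEMMA 2.2. *If $\rho\le\mathcal C$, then* (NI) *implies* (SI) *with $\mathcal S=c_d(\mathcal C_1\vee\mathcal C_2)\,\mathcal C^{2/d}$, where $c_d$ depends only on $d$. For this $\mathcal S$ we thus have $\Sigma\subset\Sigma'$.*

### 2.2. The statistical diffusion model

The next result explains why we work on the larger class.

PROPOSITION 2.3. (i) *No probability measure with a positive continuous density on $\mathbb R^d$ satisfies* (NI)*. Hence $\Sigma$ is empty.*

(ii) *If $\Delta V-|\nabla V|^2\le c_0$ on $\mathbb R^d$, then* (SI) *holds with $\mathcal S$ depending only on $d$ and $c_0$.*

Read literally, the upper bounds of [13] are therefore vacuous. None of our proofs uses this fact.

EXAMPLE 2.4. The condition in (ii) holds for every globally Lipschitz drift. It also holds for the densities $\rho\propto\exp(-(1+|x|^2)^{\alpha/2})$, $\alpha\ge1$, of Example 2.3 in [13], since $\Delta V=O(|x|^{\alpha-2})$ and $|\nabla V|^2\asymp|x|^{2\alpha-2}$ at infinity. These densities satisfy (PI) ([4], Section 7.7), so their drifts belong to $\Sigma'$ for suitable constants. The case $\alpha=2$ is the Ornstein–Uhlenbeck process.

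For $\alpha>2$ the semigroup is ultracontractive. This does not conflict with (i): the kernel bound is $\exp(C(1+t^{-\alpha/(\alpha-2)}))$ ([5], Remark 12), whereas (NI) corresponds to $t^{-d/2}$.

## 3. Adaptive estimation of the invariant density

From now on, $b\in\Sigma'(\mathcal C,\mathcal C_0,\mathcal S)$ and $q\ge1$. We set

$$\kappa:=\mathcal S(1+2\mathcal C_0),\qquad N:=7d+4q+2,\qquad\text{and fix any}\quad\Lambda\ge1\vee N\sqrt{2\kappa k}.\tag{3.1}$$

Outside Appendix A, the letters $c,C,C_1,C_2$ denote positive constants that depend only on $d,q,K,\Lambda,\mathcal C,\mathcal C_0,\mathcal S$.

### 3.1. Selection rule

The rule is that of [13], Section 3.1. Let $\hat\rho_{h,\eta}:=\mathbb K_h*\mathbb K_\eta*\mu_T$, which is symmetric in $h$ and $\eta$. Put $\lambda:=k_1^d\Lambda$ and

$$z_h:=1\vee\big\||\mathbb K_h|*\mu_T\big\|_\infty,\qquad \bar q_T:=2\sup_{h\in\mathcal H_T}z_h,\qquad \hat A(h):=\sqrt{\bar q_T}\,\delta_h,$$

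$$\hat\Delta(h):=\max_{\eta\in\overline{\mathcal H}_T}\big[\|\hat\rho_{h,\eta}-\hat\rho_\eta\|_\infty-\lambda\hat A(\eta)\big]_+.$$

The selected bandwidth $\hat h$ minimises $\hat\Delta(h)+\lambda\hat A(h)$ over $\overline{\mathcal H}_T$, with ties broken in a fixed order.

### 3.2. Analysis of the selection rule

The dynamics of the process enter only through the following bound.

LEMMA 3.1. *Let $A$ be a box and $\tau:=\kappa|A|^{2/d}$. If a Borel function $f$ vanishes outside $A$ and $2\tau\|f\|_\infty\le1$, then*

$$\mathbf E\exp\Big(\int_0^T\big(f(X_t)-\mu(f)\big)\,dt\Big)\le\exp\big(2T\tau\mu(f^2)\big).$$

The small factor $\tau$ appears both in the exponent and in the constraint on $\|f\|_\infty$. For a kernel, Lezaud's inequality produces a linear term of order $\log T/(TV_h)=\delta_h^2V_h^{-2/d}$, which is not $O(\delta_h)$ throughout $\mathcal H_T$. Lemma 3.1 reduces this term to $\delta_h^2$, so every candidate bandwidth lies in the Gaussian regime.

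Let $s_h:=1\vee\||\mathbb K_h|*\rho\|_\infty$ be the deterministic counterpart of $z_h$. The definitions give

$$s_h\le1\vee k\mathcal C,\qquad \Lambda\sqrt{s_h}\,\delta_h\le\frac{s_h}4,\qquad \min_jh_j\ge V_h\ge T^{-3}\qquad(h\in\mathcal H_T).\tag{3.2}$$

For the last bound, note that $V_h^{1-2/d}\ge16\log T/T\ge1/T$ and $d/(d-2)\le3$.

PROPOSITION 3.2. *There is an event $\Omega_T$ with $\mathbf P(\Omega_T^c)\le CT^{-4q}$ on which, for all $h\in\overline{\mathcal H}_T$ and both $M\in\{\mathbb K_h,|\mathbb K_h|\}$,*

$$\|M*(\mu_T-\mu)\|_\infty\le\Lambda\sqrt{s_h}\,\delta_h.$$

### 3.3. Main results

THEOREM 3.3. *The oracle inequality* (1.2) *holds for every $b\in\Sigma'$.*

For $\gamma,\mathcal L\in(0,\infty)^d$, let $\ell_j$ be the largest integer strictly below $\gamma_j$. The anisotropic Hölder ball $\mathcal H_d(\gamma,\mathcal L)$ consists of the functions $g$ such that, for each coordinate $j$,

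$$\max_{0\le i\le\ell_j}\|\partial_j^ig\|_\infty\le\mathcal L_j,\qquad\|\partial_j^{\ell_j}g(\cdot+te_j)-\partial_j^{\ell_j}g\|_\infty\le\mathcal L_j|t|^{\gamma_j-\ell_j}\quad(t\in\mathbb R).$$

THEOREM 3.4. *Suppose also that $\int u^mK(u)\,du=0$ for $m=1,\dots,\mathfrak b+1$, where $\mathfrak b\ge2$ is an integer. Let $\beta\in(0,\mathfrak b]^d$ and $\mathcal L\in(0,\infty)^d$. Put $\gamma_j:=\beta_j+1$, and define the harmonic mean $\bar\gamma$ and the rate $\varphi_T$ by*

$$\frac1{\bar\gamma}:=\frac1d\sum_{j=1}^d\frac1{\gamma_j},\qquad\varphi_T:=\Big(\frac{\log T}T\Big)^{\bar\gamma/(2\bar\gamma+d-2)}.$$

*Then*

$$\limsup_{T\to\infty}\ \sup_{b\in\Sigma':\ \rho\in\mathcal H_d(\gamma,\mathcal L)}\varphi_T^{-1}\,\mathcal R_T^{(q)}(\hat\rho_{\hat h},\rho)<\infty.$$

REMARK 3.5. Three points concern the comparison with [13].

(a) The tuning constant is left uncomputed there. The threshold (3.1) is explicit and does not involve $\beta$ or $\mathcal L$. It involves $\mathcal C$ only if $\mathcal S$ is taken from Lemma 2.2.

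(b) The oracle inequality is stated there for $T>0$, although the rule requires $\sqrt{\log T}$ and a nonempty grid; hence our standing convention on $T$. The mean smoothness is printed there without the reciprocal, but the i.i.d. rate displayed after (1.13) in [13] shows that the harmonic mean is meant.

(c) The separate lower bound, Theorem 3.6 of [13], concerns the empty class $\Sigma$ and so cannot hold as stated. We make no claim of optimality over $\Sigma'$. For pointwise risk and Lipschitz coefficients, anisotropy is known to allow faster rates [1].

## APPENDIX A: COMPLEMENTS ON FUNCTIONAL INEQUALITIES

In this appendix, $Q(u):=\mu(u^2)+\mathcal E(u)$, $\mathcal C_*:=\mathcal C_1\vee\mathcal C_2$ and $r:=2d/(d-2)$.

PROOF OF LEMMA 2.2. We use the truncation method of [3]. Replacing $u$ by $|u|\wedge n$ does not increase $Q$, so by monotone convergence we may assume that $u$ is bounded and nonnegative. Put $m(t):=\mu(u>t)$ and $R:=\sup_{t>0}t^rm(t)<\infty$.

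The function $v:=(u-t)_+\wedge t$ satisfies $\mu(v^2)\ge t^2m(2t)$, $\mu(v)\le t\,m(t)$ and $Q(v)\le Q(u)$. Hence (NI) gives

$$t^2m(2t)^{1+2/d}\le\mathcal C_*Q(u)\,m(t)^{4/d}.$$

Multiply by $t^{4r/d}$ and take suprema. Since $2+4r/d=r(1+2/d)$, we get $(2^{-r}R)^{1+2/d}\le\mathcal C_*Q(u)R^{4/d}$. Thus $R^{1-2/d}\le2^{r(1+2/d)}\mathcal C_*Q(u)$. The claim now follows from $\mu(A)\le\mathcal C|A|$ and

$$\mu(u^2\mathbf 1_A)\le\int_0^\infty2t\min\{\mu(A),Rt^{-r}\}\,dt=\frac d2\,R^{1-2/d}\mu(A)^{2/d}.\qquad\square$$

PROOF OF PROPOSITION 2.3. (i) This is an instance of the known principle that a Sobolev inequality for a probability measure forces finite diameter ([4], Section 6.6). Here is a direct argument.

Choose $R_n\uparrow\infty$ with $\mu(|x|>R_n)=2^{-n}$, and let $a_n:=R_{n+1}-R_n$. The function $u:=1\wedge\big((|x|-R_n)_+/a_n\big)$ satisfies

$$\mu(u^2)\ge2^{-n-1},\qquad\mu(u)\le2^{-n},\qquad Q(u)\le2^{-n}(1+a_n^{-2}).$$

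If (NI) held, we would have $\mathcal C_*(1+a_n^{-2})\ge2^{2n/d-1-2/d}$. Then $a_n=O(2^{-n/d})$ would be summable, contradicting $R_n\to\infty$.

(ii) We use the substitution $v:=u\sqrt\rho$, familiar from weighted Nash inequalities [2, 5]. By density, it suffices to take $u\in C_c^\infty$. Since $\nabla v=\sqrt\rho\,(\nabla u-u\nabla V)$, integration by parts gives

$$\int|\nabla v|^2dx=2\mathcal E(u)+\mu\big(u^2(\Delta V-|\nabla V|^2)\big)\le(2\vee c_0)\,Q(u).$$

Hölder's inequality and the Euclidean Sobolev inequality $\|v\|_{L^r(dx)}^2\le c_d'\int|\nabla v|^2dx$ then yield

$$\mu(u^2\mathbf 1_A)=\int_Av^2\,dx\le|A|^{2/d}\|v\|_{L^r(dx)}^2\le c_d'(2\vee c_0)|A|^{2/d}Q(u).\qquad\square$$

## APPENDIX B: UPPER FUNCTIONS FOR THE KERNEL ESTIMATION PROCESS

PROOF OF LEMMA 3.1. Put $\bar f:=f-\mu(f)$. Write $g\in H^1(\mu)$ as $g=a+u$ with $a:=\mu(g)$, so that $\mu(u^2)\le\mathcal C_0\mathcal E(g)$ by (PI). Applying (SI) to $u$ and to the constant $1$ gives

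$$\mu(u^2\mathbf 1_A)+\mu(A)\mu(u^2)\le\tau\mathcal E(g).$$

By the Cauchy–Schwarz inequality and $2\tau\|f\|_\infty\le1$,

$$\begin{aligned}\mu(\bar fg^2)&=2a\,\mu(fu)+\mu(fu^2)-\mu(f)\mu(u^2)\\&\le2|a|\sqrt{\tau\mu(f^2)\mathcal E(g)}+\tfrac12\mathcal E(g)\\&\le2\tau\mu(f^2)\mu(g^2)+\mathcal E(g).\end{aligned}$$

The last step uses $2xy\le2x^2+y^2/2$ and $a^2\le\mu(g^2)$.

Now let $g_t(x):=\mathbf E_x\exp\int_0^t\bar f(X_s)\,ds$. Since $g_0=1\in\mathbb D(L)$, the Feynman–Kac formula gives $g_t\in\mathbb D(L)$ and $\partial_tg_t=(L+\bar f)g_t$ in $L^2(\mu)$. Therefore

$$\frac12\frac d{dt}\mu(g_t^2)=\mu(\bar fg_t^2)-\mathcal E(g_t)\le2\tau\mu(f^2)\,\mu(g_t^2).$$

By Gronwall's lemma, $\mu(g_T)\le\mu(g_T^2)^{1/2}\le\exp(2T\tau\mu(f^2))$. As $X_0\sim\mu$, this is the claim. $\square$

PROOF OF PROPOSITION 3.2. Fix $h$ and $M$, and put

$$\sigma:=\sqrt{2\kappa ks_h}\,\delta_h,\qquad Z:=\frac{\log T}\sigma\,M*(\mu_T-\mu),\qquad w:=\frac{|\mathbb K_h|*\rho}{s_h}.$$

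Then $0\le w\le1$ and $\int w\,dx\le k$. By (3.1) and (3.2), $N\sigma\le\Lambda\sqrt{s_h}\,\delta_h\le s_h$.

For each $x$, we have $Z(x)=\int_0^T(f(X_t)-\mu(f))\,dt$ with $f:=\frac{\log T}{\sigma T}M(x-\cdot)$. This function vanishes outside a box of volume $V_h$. With $\tau=\kappa V_h^{2/d}$,

$$2\tau\|f\|_\infty\le\frac{2\kappa k\delta_h^2}\sigma=\frac\sigma{s_h}\le1,\qquad 2T\tau\mu(f^2)\le\frac\sigma{s_h}\,T\mu(|f|)=w(x)\log T.$$

Lemma 3.1, applied to $\pm f$, and convexity give $\mathbf E\cosh Z(x)\le T^{w(x)}\le1+Tw(x)$. Integrating over $x$, we obtain

$$\mathbf E\int_{\mathbb R^d}\big(\cosh Z(x)-1\big)\,dx\le kT.\tag{B.1}$$

By (3.2), $M$ has Lipschitz constant at most $CT^6$. Also $\log T/\sigma\le CT$, because $\delta_h\ge\sqrt{\log T/T}$. So $Z$ has Lipschitz constant at most $CT^7$.

Suppose that $\|Z\|_\infty>N\log T$. Then $|Z|\ge N\log T-1$ on a ball of volume $cT^{-7d}$. The integrand in (B.1) is nonnegative, and on this ball it is at least $T^N/(2e)-1\ge T^N/12$. Markov's inequality therefore gives

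$$\mathbf P\big(\|M*(\mu_T-\mu)\|_\infty>N\sigma\big)=\mathbf P\big(\|Z\|_\infty>N\log T\big)\le CT^{7d+1-N}=CT^{-4q-1}.$$

By (3.2), there are at most $2(1+3\log_2T)^d\le CT$ pairs $(h,M)$. A union bound completes the proof. $\square$

## APPENDIX C: PROOFS OF THE MAIN RESULTS

PROOF OF THEOREM 3.3. The first two steps take place on $\Omega_T$.

*Step 1: The random factor in the penalty.* For $\eta\in\overline{\mathcal H}_T$, Proposition 3.2 and (3.2) give $|z_\eta-s_\eta|\le s_\eta/4$. Hence $s_\eta\le\bar q_T$ and $z_\eta\le C$.

For general $h\in\mathcal H_T$, round each coordinate up to a dyadic $\eta_j\in[h_j,2h_j)$. Then $\eta\in\overline{\mathcal H}_T$. Let $U$ be the uniform probability density on $\prod_j[-\eta_j,\eta_j]$. On the support of $\mathbb K_h$ we have $U*|\mathbb K_\eta|=k_1^d/(2^dV_\eta)\ge1/(4^dV_h)$. Thus $|\mathbb K_h|\le4^dk\,U*|\mathbb K_\eta|$ everywhere, and so $z_h\le4^dk\,z_\eta$.

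This shows that $\bar q_T\le C$. Together with $s_\eta\le\bar q_T$ and Proposition 3.2, it yields

$$\|\mathbb K_\eta*(\mu_T-\mu)\|_\infty\le\lambda\hat A(\eta)\le C\delta_\eta\qquad(\eta\in\overline{\mathcal H}_T).\tag{C.1}$$

*Step 2: Comparison of estimators.* Let $h\in\overline{\mathcal H}_T$ minimise $\mathcal B(h)+\delta_h$. The identity

$$\hat\rho_{h,\eta}-\hat\rho_\eta=\mathbb K_\eta*(\hat\rho_h-\rho)-\mathbb K_\eta*(\mu_T-\mu)$$

and (C.1) give $\hat\Delta(h)\le k\|\hat\rho_h-\rho\|_\infty$. Inserting $\hat\rho_{h,\hat h}=\hat\rho_{\hat h,h}$ and using the definition of $\hat h$, we get

$$\|\hat\rho_{\hat h}-\hat\rho_h\|_\infty\le\big(\hat\Delta(h)+\lambda\hat A(\hat h)\big)+\big(\hat\Delta(\hat h)+\lambda\hat A(h)\big)\le2\big(\hat\Delta(h)+\lambda\hat A(h)\big).$$

By (C.1) again,

$$\|\hat\rho_{\hat h}-\rho\|_\infty\le(1+2k)\|\hat\rho_h-\rho\|_\infty+2\lambda\hat A(h)\le C_1\big(\mathcal B(h)+\delta_h\big).$$

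*Step 3: The exceptional event.* By (3.2), we always have $\|\hat\rho_{\hat h}-\rho\|_\infty\le kT^3+\mathcal C$. So $\Omega_T^c$ contributes at most $(kT^3+\mathcal C)\,\mathbf P(\Omega_T^c)^{1/q}\le C_2/T$ to the risk. $\square$

PROOF OF THEOREM 3.4. Let $J_j$ denote convolution with $h_j^{-1}K(\cdot/h_j)$ in the $j$th coordinate. Taylor's formula and the vanishing moments give $\|J_j\rho-\rho\|_\infty\le k_1\mathcal L_jh_j^{\gamma_j}$. Each $J_j$ has norm at most $k_1$ on $L^\infty$, so

$$\mathcal B(h)=\Big\|\sum_{j=1}^dJ_1\cdots J_{j-1}(J_j\rho-\rho)\Big\|_\infty\le k\sum_{j=1}^d\mathcal L_jh_j^{\gamma_j}.$$

Take $T$ so large that $\varphi_T\le(2\Lambda)^{-2}$, and choose dyadic $h_j\in[\varphi_T^{1/\gamma_j},2\varphi_T^{1/\gamma_j})$. Then $h_j\le1$ and $V_h\ge\varphi_T^{d/\bar\gamma}$, whence

$$\delta_h\le\varphi_T^{(2-d)/(2\bar\gamma)}\,\varphi_T^{(2\bar\gamma+d-2)/(2\bar\gamma)}=\varphi_T.$$

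In particular, $h\in\overline{\mathcal H}_T$. Moreover, $\mathcal B(h)\le2^{\mathfrak b+1}k\,\varphi_T\sum_j\mathcal L_j$. Since $1/T=o(\varphi_T)$, the claim follows from Theorem 3.3. $\square$
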